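# Expanding the marginal likelihood score with a single trapezoid

Claude

*Autonomous unpublished manuscript*

## Abstract

Ueno (2010) expanded the log marginal likelihood of a Bayesian network into a difference of entropies and a penalty governed by the ratio of data counts to prior counts. This paper derives the expansion from the trapezoidal rule on one interval. The score is the initial value of a function on $[0,1]$, the entropy difference is the mean of that function, and the penalty comes from half of its increment. The proof uses three telescoping sums and needs neither Stirling's formula nor a passage to the limit. It bounds the remainder at every sample size, and it determines exactly when the remainder is $O(1)$.

## 1 INTRODUCTION

Bayesian network structures are commonly compared by their marginal likelihood (ML) under a Dirichlet prior (Buntine, 1991; Heckerman *et al.*, 1995). The weight of the prior is the equivalent sample size (ESS) $\alpha$. Steck and Jaakkola (2002) and Silander *et al.* (2007) found that the selected structure depends strongly on this weight.

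Ueno (2010, Theorem 1) explained the dependence by expanding the log-ML for large $\alpha+n$, where $n$ is the sample size, with a remainder stated as $O(1)$. His proof applies Stirling's series to four families of gamma functions, collects the terms, and makes two substitutions motivated by Jensen's inequality.

Ueno (2011) observed that the expansion implicitly assumes hyperparameters greater than one, and treated smaller ones by a separate approximation. Suzuki (2016) found that rarely observed configurations also affect the asymptotics of the score. Some restriction is indeed necessary. If the $O(1)$ is read as uniform over all data and priors with large $\alpha+n$, the statement is false (Section 5).

This paper aims at a shorter and more elementary proof that loses no valid case. First, it proves the expansion with an explicit remainder for every dataset and all positive hyperparameters (Theorem 1). The remainder is $O(1)$ under weaker conditions than the original argument uses.

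Second, it obtains from the same computation a necessary and sufficient condition for a bounded remainder (Proposition 1). Ueno's formula is therefore proved in every regime in which it is true.

## 2 SCORING BAYESIAN NETWORKS

Consider discrete variables $x_1,\dots,x_N$, where $x_i$ has $r_i$ states. In a structure $g$, the parents of $x_i$ have $q_i$ joint configurations. For a dataset $\mathbf X$ of $n$ complete observations, $n_{ijk}$ counts those in which $x_i=k$ and the parents of $x_i$ are in configuration $j$. The corresponding Dirichlet hyperparameter is $\alpha_{ijk}>0$. Put $n_{ij}=\sum_k n_{ijk}$ and $\alpha_{ij}=\sum_k\alpha_{ijk}$. Indices run over $1\le i\le N$, $1\le j\le q_i$ and $1\le k\le r_i$.

The ML score is

$$
p(\mathbf X\mid g)=\prod_{i,j}\frac{\Gamma(\alpha_{ij})}{\Gamma(\alpha_{ij}+n_{ij})}\prod_k\frac{\Gamma(\alpha_{ijk}+n_{ijk})}{\Gamma(\alpha_{ijk})}. \tag{1}
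$$

The only property of $\Gamma$ that we use is $\Gamma(a+m)/\Gamma(a)=a(a+1)\cdots(a+m-1)$.

The prior and posterior means of the conditional probabilities are

$$
\theta^0_{ijk}=\frac{\alpha_{ijk}}{\alpha_{ij}},\qquad
\hat\theta_{ijk}=\frac{\alpha_{ijk}+n_{ijk}}{\alpha_{ij}+n_{ij}}. \tag{2}
$$

Ueno's two entropy functions are

$$
\mathcal H(g,\alpha)=-\sum_{i,j,k}\alpha_{ijk}\log\theta^0_{ijk},\qquad
\mathcal H(g,\alpha,\mathbf X)=-\sum_{i,j,k}(\alpha_{ijk}+n_{ijk})\log\hat\theta_{ijk}.
$$

Logarithms are natural. For binary logarithms, divide every term and error bound by $\log 2$. In asymptotic statements, $N$ and the $r_i$ are fixed while the data and hyperparameters vary.

## 3 ASYMPTOTIC ANALYSIS OF THE LOG-ML SCORE

**Theorem 1** *For every structure, every dataset and all positive hyperparameters,*

$$
\log p(\mathbf X\mid g)=\mathcal H(g,\alpha)-\mathcal H(g,\alpha,\mathbf X)
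-\frac12\sum_{i,j,k}\frac{r_i-1}{r_i}\log\Bigl(1+\frac{n_{ijk}}{\alpha_{ijk}}\Bigr)+R, \tag{3}
$$

*where*

$$
|R-S|\le\sum_{i,j,k}\frac1{2\alpha_{ijk}},\qquad
S=\sum_{i,j,k}\frac1{2r_i}\log\frac{\theta^0_{ijk}}{\hat\theta_{ijk}}. \tag{4}
$$

*In particular, $R=O(1)$ whenever the $\alpha_{ijk}$ are bounded away from $0$ and the ratios $\theta^0_{ijk}/\hat\theta_{ijk}$ are bounded away from $0$ and $\infty$.*

**Proof 1** Shift every factor of the finite products in (1) by $s\in[0,1]$. That is, put

$$
L_{a,m}(s)=\sum_{l=0}^{m-1}\log(a+l+s),\qquad
F=\sum_{i,j,k}L_{\alpha_{ijk},n_{ijk}}-\sum_{i,j}L_{\alpha_{ij},n_{ij}},
$$

so that $F(0)=\log p(\mathbf X\mid g)$. For $L=L_{a,m}$, three sums telescope:

$$
\int_0^1L=(a+m)\log(a+m)-a\log a-m, \tag{5}
$$

$$
L(1)-L(0)=\log\Bigl(1+\frac ma\Bigr),\qquad
L'(0)-L'(1)=\frac1a-\frac1{a+m}. \tag{6}
$$

*The trapezoid.* The concave function $L$ lies above its chord and below its tangent at $0$, and the chord has slope at least $L'(1)$. Hence

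$$
0\le e(a,m):=\int_0^1L-\frac{L(0)+L(1)}2\le\frac{L'(0)-L'(1)}2\le\frac1{2a}. \tag{7}
$$

By linearity,

$$
F(0)=\int_0^1F-\frac{F(1)-F(0)}2+E,\qquad
E=\sum_{i,j}e(\alpha_{ij},n_{ij})-\sum_{i,j,k}e(\alpha_{ijk},n_{ijk}). \tag{8}
$$

Since $\alpha_{ij}\ge\alpha_{ij1}$, both sums in $E$ lie between $0$ and $\sum_{i,j,k}1/(2\alpha_{ijk})$. So does $|E|$.

*The mean.* When (5) is summed, the terms $-m$ cancel because $n_{ij}=\sum_kn_{ijk}$. What remains is

$$
\int_0^1F=\mathcal H(g,\alpha)-\mathcal H(g,\alpha,\mathbf X).
$$

*The increment.* By (2), for every $k$,

$$
\log\Bigl(1+\frac{n_{ij}}{\alpha_{ij}}\Bigr)=\log\Bigl(1+\frac{n_{ijk}}{\alpha_{ijk}}\Bigr)+\log\frac{\theta^0_{ijk}}{\hat\theta_{ijk}}.
$$

Averaging over $k$ and using (6) gives

$$
F(1)-F(0)=\sum_{i,j,k}\Bigl(1-\frac1{r_i}\Bigr)\log\Bigl(1+\frac{n_{ijk}}{\alpha_{ijk}}\Bigr)-2S.
$$

Thus (8) is (3) with $R=S+E$. □

Ueno (2010) bounds the Stirling errors, which have orders $1/\alpha_{ijk}$ and $1/(\alpha_{ijk}+n_{ijk})$, by $O(1/(\alpha+n))$. This treats every prior and posterior count as comparable to $\alpha+n$, which implies both conditions in the last sentence of Theorem 1. His Jensen step can give only a one-sided estimate for each substitution, and the inequality is printed in the reverse direction. The term $S$ is the exact net error of those two substitutions.

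The shortest other proof that we know repairs this step and quotes Stirling's formula with a remainder. It thereby relies on the asymptotics of $\Gamma$ at real arguments, applied separately to the prior and posterior terms. Proof 1 keeps each quotient of gamma functions as a finite product, so these asymptotics and the constant $\sqrt{2\pi}$ never arise. Its only analytic estimate is (7). The entropy difference is an exact integral, and the coefficient $\frac12$ of the penalty is the weight in the trapezoidal rule.

The calculus behind (7) is classical. Borwein and Corless (2017) survey trapezoidal estimates of factorials, including Hummel's argument by concavity. Averaging over a unit shift is the idea of Raabe's integral for $\log\Gamma$. Marichal and Zenaïdi (2022, Sections 5–6) use that integral to write the Stirling remainder as an integrated interpolation error. The contribution here is to apply the device directly to the finite score, where it produces the terms of (3). None of the cited results is used in the proof.

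The same computation also covers hyperparameters that approach zero. Define

$$
T=\frac12\sum_{i,j:\,n_{ij}>0}\log\Bigl(1+\frac1{\alpha_{ij}}\Bigr)
-\frac12\sum_{i,j,k:\,n_{ijk}>0}\log\Bigl(1+\frac1{\alpha_{ijk}}\Bigr).
$$

**Proposition 1** *For every dataset and all positive hyperparameters,*

$$
|R-S-T|\le\sum_iq_i(r_i+1).
$$

*Hence, on any family of datasets and hyperparameters, $R=O(1)$ if and only if $S+T=O(1)$.*

**Proof 2** Clearly $e(a,0)=0$. For $m\ge1$ we have $L_{a,m}=L_{a,1}+L_{a+1,m-1}$. Evaluating $e(a,1)$ by (5) gives

$$
e(a,m)-\frac12\log\Bigl(1+\frac1a\Bigr)=\Bigl[a\log\Bigl(1+\frac1a\Bigr)-1\Bigr]+e(a+1,m-1).
$$

The bracket lies in $[-1,0]$, and the last term lies in $[0,\frac12]$ by (7). The right side therefore has absolute value at most $1$. Apply this to each of the $\sum_iq_i(r_i+1)$ terms of $E=R-S$ in (8). □

## 4 ASYMPTOTIC ANALYSIS OF BDe AND BDeu

The BDe score takes $\alpha_{ijk}=\alpha p_{ijk}$, where the $p_{ijk}>0$ are fixed prior cell probabilities with $\sum_{j,k}p_{ijk}=1$. The BDeu score is the case $p_{ijk}=1/(r_iq_i)$. Substituting this choice in Theorem 1 gives Corollary 1 of Ueno (2010), now with an error bound.

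**Corollary 1** *For BDeu with any $\alpha>0$ and any dataset,*

$$
\log p(\mathbf X\mid g)=\alpha\sum_i\log r_i-\mathcal H(g,\alpha,\mathbf X)
-\frac12\sum_{i,j,k}\frac{r_i-1}{r_i}\log\Bigl(1+\frac{r_iq_in_{ijk}}{\alpha}\Bigr)+R,
$$

*where $|R-S|\le\sum_i(r_iq_i)^2/(2\alpha)$.*

For BDe with the ESS bounded below, the condition on the ratios in Theorem 1 is also necessary. It holds in the usual settings, whether $\alpha+n$ grows through $\alpha$, through $n$, or through both.

**Proposition 2** *For BDe with $\alpha\ge\alpha_0>0$, we have $R=O(1)$ if and only if all $\hat\theta_{ijk}$ are bounded away from zero. In particular:*

*(a) $R=O(1)$ uniformly over all datasets with $n\le C\alpha$, for any fixed $C$.*

*(b) For independent observations from a fixed distribution that gives every cell $(i,j,k)$ positive probability, almost surely*

$$
\sup_{n\ge0,\ \alpha\ge\alpha_0}|R|<\infty.
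$$

**Proof 3** The $\theta^0_{ijk}$ are constants, so (4) gives

$$
R=\sum_{i,j,k}\frac1{2r_i}\log\frac1{\hat\theta_{ijk}}+O(1).
$$

Every summand is nonnegative, which proves the equivalence. Next,

$$
\hat\theta_{ijk}\ge\frac{\alpha p_{ijk}+n_{ijk}}{\alpha+n}.
$$

In (a), the right side is at least $p_{ijk}/(1+C)$. In (b), the strong law of large numbers gives $c>0$ and an almost surely finite $n_0$ such that every $n_{ijk}\ge cn$ for $n\ge n_0$. The right side is then at least $\min(p_{ijk},c)$. The range $n<n_0$ is covered by (a) with $C=n_0/\alpha_0$. □

When $\alpha\to0$, we have $T=\frac d2\log\alpha+O(1)$, where $d$ is the number of positive counts $n_{ijk}$ minus the number of positive counts $n_{ij}$. This $d$ is the effective number of parameters of Steck and Jaakkola (2002). When every cell is occupied, $T$ accounts for the replacement of $\alpha_{ijk}$ by $\alpha_{ijk}^2$ in the small-ESS penalty of Ueno (2011, Corollary 2).

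## 5 NUMERICAL EXAMPLES

The following examples use one binary variable with both hyperparameters equal to $a$. Each can be checked by hand.

1. **Balanced data.** Take $a=1$ and counts $(m,m)$. Then $S=0$, and Theorem 1 gives $|R|\le1$ for every $m$. Direct evaluation of (1) and (3) gives
$$
R=\log\frac{4^m\sqrt{m+1}\,(m!)^2}{(2m+1)!},
$$
which is about $-0.059$, $-0.079$ and $-0.090$ for $m=1,2,3$.

2. **An empty cell.** Take $a=1$ and counts $(n,0)$. The score is $1/(n+1)$, and
$$
R=\frac14\log(n+1)+(n+2)\log\frac{n+2}{n+1}-2\log2=\frac14\log n+O(1).
$$
Thus large $\alpha+n$ alone does not bound the remainder. The growth is captured by $S$.

3. **A vanishing prior.** Take counts $(m,m)$ with $m\ge1$, and let $a\to0$. Then $S=0$, and Proposition 1 gives $R=\frac12\log a+O(1)$ uniformly in $m$. For $m=1$, the exact value is
$$
R=\log\frac{2\sqrt{a(a+1)}}{2a+1}.
$$

The last two examples show that neither condition in the last sentence of Theorem 1 can simply be dropped.

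## 6 CONCLUSIONS

Ueno's expansion is the trapezoidal rule applied to the log-ML score with all of its factors shifted by a common $s\in[0,1]$. Three telescoping sums and one comparison of a chord with a tangent prove it at every sample size. Up to a constant depending only on the dimensions of the network, the remainder is $S+T$. Here $S$ measures the change from prior to posterior means, and $T$ measures the effect of small hyperparameters. The $O(1)$ form holds exactly when their sum stays bounded.

## References

Borwein, J. M. and Corless, R. M. (2017). Gamma and factorial in the Monthly. arXiv:1703.05349.

Buntine, W. (1991). Theory refinement on Bayesian networks. *Proceedings of UAI 1991*.

Heckerman, D., Geiger, D. and Chickering, D. M. (1995). Learning Bayesian networks: the combination of knowledge and statistical data. *Machine Learning*, 20, 197–243.

Marichal, J.-L. and Zenaïdi, N. (2022). A generalization of Bohr-Mollerup's theorem for higher order convex functions: a tutorial. arXiv:2207.12694.

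Silander, T., Kontkanen, P. and Myllymäki, P. (2007). On sensitivity of the MAP Bayesian network structure to the equivalent sample size parameter. *Proceedings of UAI 2007*.

Steck, H. and Jaakkola, T. (2002). On the Dirichlet prior and Bayesian regularization. *Advances in Neural Information Processing Systems 15*.

Suzuki, J. (2016). A theoretical analysis of the BDeu scores in Bayesian network structure learning. arXiv:1607.04427.

Ueno, M. (2010). Learning networks determined by the ratio of prior and data. *Proceedings of UAI 2010*. arXiv:1203.3521.

Ueno, M. (2011). Robust learning Bayesian networks for prior belief. *Proceedings of UAI 2011*. arXiv:1202.3766.
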